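\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
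\newcommand{\bw}{\mathbf{w}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\vopt}{\mathbf{v}^\star}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diagpart}{diagpart}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{Sharp Global Rates for the Fixed-Point Computation\\ of Optimal Private Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal instances of the matrix mechanism can be computed by iterating a parameter-free map of Denisov et al., who proved that it is a local contraction. Rush later proved global convergence, without a quantified rate. We show that every step, from every positive vector, multiplies the relative entropy from the fixed point by at most $1-1/(\kappa+\kappa^{-1})$, where $\kappa$ is the condition number of the query matrix. The resulting bound of $O(\kappa\log\frac1\eps)$ iterations is tight for this map; the best previous dimension-free bound, proved for a modified iteration, scales as $\kappa^3$. For the $n\times n$ prefix-sum and momentum matrices of private SGD, where $\kappa$ is of order $n$, we prove that the iteration complexity is $\Theta(\log^2 n\,\log\frac1\eps)$.
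\end{abstract}

\section{Introduction and background}\label{sec:intro}

Differentially private training often reduces to releasing a linear function of a stream of gradients. The matrix mechanism \cite{Li} does this by factoring the query matrix as $\bA=\bB\bC$ and adding Gaussian noise between the two factors. Denisov, McMahan, Rush, Smith and Thakurta \cite{DMRST} showed that, for lower-triangular $\bA$, every such mechanism keeps its privacy guarantee on adaptive streams. One may therefore optimize over all factorizations. At a fixed privacy level, the expected squared error is proportional to
\[
\cL(\bB,\bC)=\|\bB\|_F^2\,\max_i\|\bC\be_i\|_2^2 .
\]
Let $\bA\in\R^{n\times n}$ be invertible and put $\bW=\bA^*\bA$. In the variable $\bX=\bC^*\bC$, minimizing $\cL$ is the convex program \cite{Yuan}
\begin{equation}\label{eq:primal}
\OPT=\min\{\tr(\bW\bX^{-1}) : \bX\succ0,\ \bX_{ii}\le1\text{ for all }i\}.
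\end{equation}
For $\bv$ in the open positive cone $\R^n_+$, write $\bV=\diag(\bv)$ and define
\begin{gather*}
\phi(\bv)=\diagpart\big((\bV^{1/2}\bW\bV^{1/2})^{1/2}\big),\qquad
\cX(\bv)=\bV^{-1/2}(\bV^{1/2}\bW\bV^{1/2})^{1/2}\bV^{-1/2},\\
J(\bv)=\tr\big(\bV(2\cX(\bv)-\bI)\big)=2\sum_i\phi(\bv)_i-\sum_iv_i .
\end{gather*}
We use the following characterization of the optimum.

\begin{thm}[{\cite[Theorem 3.2]{DMRST}}]\label{thm:known}
The map $\phi$ has exactly one fixed point $\vopt\in\R^n_+$, and $\cX(\vopt)$ solves \eqref{eq:primal}. Moreover, $J(\bv)\le\OPT$ on $\R^n_+$, with equality at $\vopt$.
\end{thm}

In particular, $\cX(\vopt)$ has unit diagonal and $\sum_iv_i^\star=\OPT$. The algorithm of \cite{DMRST} is to iterate $\phi$. Its guarantee \cite[Theorem 3.3]{DMRST} says that $\phi$ is a contraction on a neighborhood of $\vopt$, with a radius and a factor that depend on the extreme spectrum of $\bA$. Yet the experiments there show fast convergence from arbitrary starting points, even on prefix-sum matrices, whose condition number grows linearly in $n$. How many iterations does the method need in general, and how many does it need on these matrices?

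\paragraph{Prior approaches}
Global convergence was conjectured in \cite{DMRST} and proved by Rush \cite{Rush}, who showed that $J$ increases along the iterates. He remarks that the argument can give linear convergence of the objective, but states no rate. He also considers the doubled step
\[
\widehat\phi(\bv)_i=\phi(\bv)_i^2/v_i ,
\]
and observes that maximizing $J$ amounts to projecting $\bW$ onto the diagonal matrices in the Bures--Wasserstein distance. The map $\widehat\phi$ is the diagonal case of a projection algorithm of Brahmachari, Rubboli and Tomamichel \cite{BRT}, whose linear rate depends on the dimension in the worst case. Afham \cite{Afham} removed that dependence by clipping eigenvalues after each step. His algorithm applies to a wider class of projections than ours. In our setting it multiplies the dual gap by at most $1-\kappa^{-3}$ per step, where $\kappa$ is the condition number of $\bA$ (so $\kappa^2$ is that of $\bW$). This is the best explicit dimension-free global rate for these iterations that we know of. Sra \cite{Sra} gives linear rates for related barycenter iterations.

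Sublinear rates are known for general multiplicative gradient methods; see Zhao \cite{Zhao}, and Chu and Li \cite{ChuLi} for a mirror-descent treatment. Relative entropy is a classical potential for multiplicative updates \cite{CT}. Log-convexity of the update factors drives the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang \cite{CCLY}, and Padmanabhan \cite{Pad} recently proved that the Lewis-weight update contracts relative entropy from the true weights. Our general bound uses the same potential and the same kind of convexity. Its new ingredient is that an explicit term can be subtracted from each update factor without destroying log-convexity.

\paragraph{Contributions}
We replace the local contraction theorem of \cite{DMRST} by a one-step inequality valid on all of $\R^n_+$ (Theorem~\ref{thm:main}). It shows that $O(\kappa\log\frac1\eps)$ steps of either $\phi$ or $\widehat\phi$ reduce the relative entropy by a factor $\eps$, and it bounds the dual gap at the same geometric rate. No clipping or special initialization is needed, and the dimension does not enter. We prove a matching lower bound for $\phi$ (Proposition~\ref{prop:sharp}).

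We then determine the rate, up to constants, for prefix sums and for momentum with a constant learning rate. The rate of \cite{Afham} guarantees one digit of accuracy per $O(n^3)$ steps on these matrices. We show that the true number for $\phi$ is $\Theta(\log^2n)$ (Theorem~\ref{thm:sgd}).

\paragraph{Notation and conventions}
Matrices and vectors are bold, $\bA^*$ is the transpose, and $\be_i$ is a standard basis vector. We write $\preceq$ for the semidefinite order, $\|\cdot\|_*$ for the nuclear norm, and $\kappa=\sigma_{\max}/\sigma_{\min}$ for the ratio of the extreme singular values of $\bA$. Throughout, $\bK=\bW^{-1}$ and $\gap(\bv)=\OPT-J(\bv)\ge0$. Logarithms are natural, $y_+=\max\{y,0\}$, and arithmetic is exact.

\section{Global contraction of the fixed-point map}\label{sec:global}

We measure progress by the relative entropy of unnormalized vectors,
\[
\cD(\bv)=\sum_{i=1}^n\Big(v_i^\star\log\frac{v_i^\star}{v_i}-v_i^\star+v_i\Big),
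\]
which is positive except at $\vopt$. The rate is governed by
\[
\theta=\theta(\bA)=\min_i\,(\bK_{ii}v_i^\star)^{-1/2}.
\]
The proofs for this section are in Appendix~\ref{app:global}.

\begin{thm}\label{thm:main}
For every invertible $\bA$ and every $\bv\in\R^n_+$,
\begin{align}
\cD(\phi(\bv))&\le\Big(1-\frac\theta2\Big)\cD(\bv)-\frac12\gap(\bv),\label{eq:main}\\
\cD(\widehat\phi(\bv))&\le(1-\theta)\,\cD(\bv)-\gap(\widehat\phi(\bv)).\label{eq:main2}
\end{align}
Furthermore,
\begin{equation}\label{eq:theta}
1\ \ge\ \theta\ \ge\ \min_i\,(\bW_{ii}\bK_{ii})^{-1/2}\ \ge\ \frac{2}{\kappa+\kappa^{-1}}.
\end{equation}
\end{thm}

To prove this, we write the update factor $\phi(\bv)_i/v_i$ as $(\bK_{ii}v_i)^{-1/2}$ plus a remainder. A resolvent formula shows that the remainder is log-convex in $\bv$. The explicit term then supplies curvature of exactly the form of the $i$th summand of $\cD$.

\medskip\noindent\textbf{Remark.}
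For diagonal $\bA$, both \eqref{eq:main} and \eqref{eq:main2} are equalities for all $\bv$. In general, $(\bW_{ii}\bK_{ii})^{-1/2}$ is the sine of the angle between column $i$ of $\bA$ and the span of the other columns. This lower bound on $\theta$ can be computed in advance and, unlike $\kappa$, is unchanged when columns are rescaled.
\medskip

The theorem controls both the dual certificate and the factorization obtained from the last iterate.

\begin{cor}\label{cor:algorithm}
Let $\bv^{(0)}=(\|\bA\|_*/n)^2\,\mathbf 1$ and $\bv^{(k+1)}=\phi(\bv^{(k)})$. For all $k\ge0$,
\[
\frac{\gap(\bv^{(k)})}{\OPT}\le4\log\big(\min\{n,\kappa\}\big)\cdot\min\Big\{\frac1{k+1},\Big(1-\frac\theta2\Big)^{k+1}\Big\}.
\]
If $0<\eps\le1$ and $k\ge\frac4\theta\log\frac{3n\kappa}{\eps}$, then $\bC=\cX(\bv^{(k)})^{1/2}$ and $\bB=\bA\bC^{-1}$ satisfy $\cL(\bB,\bC)\le e^\eps\,\OPT$.
\end{cor}

\paragraph{Sharpness}
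For $0<\eps<1$, define the iteration complexity
\[
N_\eps(\bA)=\min\{k:\cD(\phi^k(\bv))\le\eps\,\cD(\bv)\text{ for all }\bv\in\R^n_+\}.
\]
Let $\varrho=\varrho(\bA)$ be the spectral radius of the Jacobian of $\phi$ at $\vopt$. No choice of norm gives a local contraction factor below $\varrho$.

\begin{prop}\label{prop:sharp}
For every invertible $\bA$, we have $1-\varrho\ge\theta/4$ and
\[
\frac{\log(1/\eps)}{4(1-\varrho)}\ \le\ N_\eps(\bA)\ \le\ \Big\lceil\frac2\theta\log\frac1\eps\Big\rceil\ \le\ \Big\lceil(\kappa+1)\log\frac1\eps\Big\rceil .
\]
For every $n\ge2$ and $\kappa\ge1$, some lower-triangular $\bA\in\R^{n\times n}$ with condition number $\kappa$ has $N_\eps(\bA)\ge\frac\kappa8\log\frac1\eps$.
\end{prop}

The Jacobian is self-adjoint for the inner product with weights $1/v_i^\star$, so its norm there is $\varrho$. Thus the bound $\varrho\le1-\theta/4$ also recovers the local contraction of \cite{DMRST}.

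\section{The fixed-point method for the matrices of SGD}\label{sec:sgd}

Let $\bS$ be the prefix-sum matrix, with ones on and below the diagonal. For $\beta\in[0,1)$, let $\bM^{(\beta)}$ be lower triangular with entries $\beta^{i-j}$ for $i\ge j$. As shown in \cite{DMRST}, SGD with momentum $\beta$ and learning rates $\eta_1,\dots,\eta_n$ corresponds to the query matrix
\[
\bM=\bS\,\diag(\eta_1,\dots,\eta_n)\,\bM^{(\beta)} .
\]
A decaying schedule can make $\kappa$ arbitrarily large. The angle bound in \eqref{eq:theta} is nevertheless uniform over such schedules.

\begin{prop}\label{prop:schedule}
If $\eta_1\ge\dots\ge\eta_n>0$, then $\theta(\bM)\ge\dfrac{1-\beta}{(1+\beta)\sqrt{2n}}$.
\end{prop}

For a constant learning rate, we obtain the exact order. The case $\beta=0$ is $\bM=\bS$.

\begin{thm}\label{thm:sgd}
Fix $\beta\in[0,1)$ and let $\bM=\bS\bM^{(\beta)}$. For all $n\ge2$ and $0<\eps\le\frac12$,
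\[
\theta(\bM)\asymp1-\varrho(\bM)\asymp\frac1{\log^2n},\qquad
\max_iv_i^\star\asymp\log^4n,\qquad
N_\eps(\bM)\asymp\log^2n\,\log\frac1\eps ,
\]
where $\asymp$ denotes equality up to positive factors bounded in terms of $\beta$ alone.
\end{thm}

Here $\kappa\le2n(1+\beta)/(1-\beta)$. By Corollary~\ref{cor:algorithm}, a factorization with loss at most $e^\eps\,\OPT$ is therefore found after $O(\log^2n\,\log(n/\eps))$ evaluations of $\phi$.

The difficulty is that we have no formula for $\vopt$. We view its entries as masses on a chain of unit springs, free at one end and fixed at the other. The fixed-point equation says that the diagonal of the Green function, integrated over all frequencies, is the same at every site. Nearby sites receive almost the same contribution from low frequencies, so their high-frequency contributions must nearly agree too. Suitable local averages of the latter can be estimated for arbitrary masses. This gives a differential inequality in the frequency, which is tight at the free end and integrates to $\log^2n$. The proofs are in Appendix~\ref{app:sgd}.

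\section{Conclusions}

The fixed-point map of \cite{DMRST} contracts relative entropy from its fixed point on the whole positive cone. Its worst-case iteration complexity is $\Theta(\kappa\log\frac1\eps)$. On prefix sums and constant-rate momentum, the complexity is $\Theta(\log^2n\log\frac1\eps)$, so the poor conditioning of these matrices costs only a polylogarithmic factor. The lower bounds concern this iteration, and do not apply to all algorithms for \eqref{eq:primal}. Appendix~\ref{app:future} lists some remaining questions.

\begin{thebibliography}{99}
\bibitem{Li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor and V.~Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. \emph{VLDB Journal} 24:757--781, 2015.
\bibitem{DMRST} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022. arXiv:2202.08312.
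\bibitem{Yuan} G.~Yuan, Y.~Yang, Z.~Zhang and Z.~Hao. Convex optimization for linear query processing under approximate differential privacy. \emph{KDD}, 2016.
\bibitem{Rush} K.~Rush. Global convergence of multiplicative updates for the matrix mechanism: a collaborative proof with Gemini 3. arXiv:2603.19465, 2026.
\bibitem{BRT} S.~Brahmachari, R.~Rubboli and M.~Tomamichel. A fixed-point algorithm for matrix projections with applications in quantum information. arXiv:2312.14615.
\bibitem{Afham} A.~Afham. Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.
\bibitem{Sra} S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures--Wasserstein barycenters). arXiv:2610.15889, 2026.
\bibitem{Zhao} R.~Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
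\bibitem{ChuLi} C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1:205--237, 1984.
\bibitem{CCLY} M.~B. Cohen, B.~Cousins, Y.~T. Lee and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem{Pad} S.~Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.
\bibitem{KK} I.~S. Kac and M.~G. Krein. On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. (2)} 103:19--102, 1974.
\end{thebibliography}

\appendix

\section{Future work}\label{app:future}

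\paragraph{Learning rate schedules}
We do not know whether the factor $\sqrt n$ in Proposition~\ref{prop:schedule} can be replaced by a power of $\log n$ for all nonincreasing schedules. We have also not optimized the dependence on $\beta$ in Theorem~\ref{thm:sgd}.

\paragraph{Other constraints}
Lemma~\ref{lem:logconvex} below uses a scalar Schur complement. A block version might extend Theorem~\ref{thm:main} to the noncommutative projections of \cite{BRT,Afham}, which our results do not cover.

\section{Proofs for Section~\ref{sec:global}}\label{app:global}

We repeatedly use the following consequence of Cauchy--Schwarz. If $\bH\succ0$ and $\bk\ne0$, then
\begin{equation}\label{eq:variational}
\frac1{\bk^*\bH^{-1}\bk}=\min\{\bpsi^*\bH\bpsi:\bk^*\bpsi=1\},
\end{equation}
and the minimizer is a multiple of $\bH^{-1}\bk$. In particular, the left side is concave in $\bH$.

\subsection{A resolvent formula for the update factors}

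Put $x_i(\bv)=\cX(\bv)_{ii}$, so that $\phi(\bv)_i=v_ix_i(\bv)$ and $\widehat\phi(\bv)_i=v_ix_i(\bv)^2$. As in the local analysis of \cite{DMRST}, we represent the matrix square root by an integral. With $\bT=(\bV^{1/2}\bW\bV^{1/2})^{1/2}$, let
\[
\bG_\omega(\bv)=(\bK+\omega^2\bV)^{-1}=\bV^{-1/2}(\bT^{-2}+\omega^2\bI)^{-1}\bV^{-1/2}.
\]
Since $\frac2\pi\int_0^\infty(t^{-2}+\omega^2)^{-1}d\omega=t$ for $t>0$, the spectral theorem gives
\begin{equation}\label{eq:resolvent}
\cX(\bv)=\frac2\pi\int_0^\infty\bG_\omega(\bv)\,d\omega .
\end{equation}
Hence $\cX$ is decreasing in each $v_j$ in the semidefinite order, and
\begin{equation}\label{eq:Q}
\partial_jx_i(\bv)=-\bQ(\bv)_{ij},\qquad \bQ(\bv)_{ij}=\frac2\pi\int_0^\infty\omega^2\big(\bG_\omega(\bv)_{ij}\big)^2\,d\omega .
\end{equation}
Differentiation under the integral is valid because the last integrand is $O(\min\{\omega^2,\omega^{-2}\})$, locally uniformly in $\bv$. The matrix $\bQ$ is symmetric and $\cX$ is homogeneous of degree $-\frac12$. Euler's identity therefore gives
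\begin{equation}\label{eq:euler}
\sum_iv_i\,\partial_jx_i(\bv)=\sum_iv_i\,\partial_ix_j(\bv)=-\tfrac12x_j(\bv).
\end{equation}

\begin{lem}\label{lem:logconvex}
For each $i$, the function $y_i(\bv)=x_i(\bv)-(\bK_{ii}v_i)^{-1/2}$ is either identically zero, or positive and log-convex on $\R^n_+$.
\end{lem}

\begin{proof}
Let $p=\bK_{ii}+\omega^2v_i$. By \eqref{eq:resolvent},
\[
y_i(\bv)=\frac2\pi\int_0^\infty\Big(\bG_\omega(\bv)_{ii}-\frac1p\Big)d\omega .
\]
Let $\bk$ be column $i$ of $\bK$ with its $i$th entry deleted. If $\bk=0$ (or $n=1$), the integrand vanishes. Otherwise, let $\bH$ be $\bK+\omega^2\bV$ with row and column $i$ deleted, and put $z=1/(\bk^*\bH^{-1}\bk)$. The Schur complement formula gives $1/\bG_\omega(\bv)_{ii}=p-1/z$. Therefore
\[
\bG_\omega(\bv)_{ii}-\frac1p=\frac1{p\cdot z\cdot(p-1/z)} .
\]
Each of the three factors in the denominator is positive and concave in $\bv$: the first is affine, and \eqref{eq:variational} applies to the other two. So the integrand is positive and log-convex. By H\"older's inequality, so is its integral.
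\end{proof}

\begin{lem}\label{lem:key}
For all $\bv\in\R^n_+$,
\[
2\sum_iv_i^\star\log x_i(\bv)\ \ge\ \theta\,\cD(\bv)+\OPT-\sum_iv_i .
\]
\end{lem}

\begin{proof}
Put $\theta_i=(\bK_{ii}v_i^\star)^{-1/2}$. Since $x_i(\vopt)=1$, we have $y_i(\vopt)=1-\theta_i$, so $\theta_i\le1$. If $y_i$ is positive, then
\[
x_i(\bv)=\theta_i\Big(\frac{v_i^\star}{v_i}\Big)^{1/2}+(1-\theta_i)\frac{y_i(\bv)}{y_i(\vopt)} .
\]
Apply concavity of the logarithm, and then the tangent inequality for the convex function $\log y_i$ at $\vopt$. The result is
\[
\log x_i(\bv)\ge\frac{\theta_i}2\log\frac{v_i^\star}{v_i}+\langle\nabla y_i(\vopt),\bv-\vopt\rangle .
\]
This also holds, with equality, if $y_i\equiv0$. Substituting $\nabla y_i(\vopt)=\nabla x_i(\vopt)+\frac{\theta_i}{2v_i^\star}\be_i$ gives
\[
\log x_i(\bv)\ge\frac{\theta_i}2\Big(\log\frac{v_i^\star}{v_i}-1+\frac{v_i}{v_i^\star}\Big)+\langle\nabla x_i(\vopt),\bv-\vopt\rangle .
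\]
The expression in parentheses is nonnegative, so we may replace $\theta_i$ by $\theta$. Multiply by $2v_i^\star$ and sum over $i$. By \eqref{eq:euler}, the linear terms add up to $-\sum_j(v_j-v_j^\star)=\OPT-\sum_jv_j$.
\end{proof}

The next lemma is Rush's minorization argument, included for completeness. It is not needed for \eqref{eq:main}.

\begin{lem}[\cite{Rush}]\label{lem:ascent}
For all $\bv\in\R^n_+$, we have $J(\phi(\bv))\ge J(\bv)$ and $J(\widehat\phi(\bv))\ge\sum_iv_ix_i(\bv)^2$.
\end{lem}

\begin{proof}
Write $x_i=x_i(\bv)$ and take the polar decomposition $\bA\bV^{1/2}=\bU\bT$. Then $(\bU^*\bA)_{ii}=\sqrt{v_i}\,x_i$. For $\bw\in\R^n_+$, we have $\sum_i\phi(\bw)_i=\|\bA\diag(\bw)^{1/2}\|_*\ge\tr(\bU^*\bA\diag(\bw)^{1/2})$. Thus
\[
J(\bw)\ge\sum_iv_ix_i^2-\sum_i\big(\sqrt{w_i}-\sqrt{v_i}\,x_i\big)^2,
\]
with equality at $\bw=\bv$. Take $\bw=\widehat\phi(\bv)$ for the second claim. For the first, take $\bw=\phi(\bv)$ and use $|\sqrt{x_i}-x_i|\le|1-x_i|$.
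\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $x_i=x_i(\bv)$. By the definition of $\cD$ and Lemma~\ref{lem:key},
\begin{align*}
\cD(\bv)-\cD(\phi(\bv))&=\sum_iv_i^\star\log x_i+\sum_iv_i-\sum_iv_ix_i\\
&\ge\frac\theta2\cD(\bv)+\frac12\Big(\OPT+\sum_iv_i-2\sum_iv_ix_i\Big)=\frac\theta2\cD(\bv)+\frac12\gap(\bv).
\end{align*}
This is \eqref{eq:main}. In the same way,
\[
\cD(\bv)-\cD(\widehat\phi(\bv))=2\sum_iv_i^\star\log x_i+\sum_iv_i-\sum_iv_ix_i^2\ge\theta\,\cD(\bv)+\OPT-\sum_iv_ix_i^2,
\]
and \eqref{eq:main2} follows from Lemma~\ref{lem:ascent}.

At $\bv=\vopt$, we have $(v_i^\star)^2=(\bT_{ii})^2\le(\bT^2)_{ii}=v_i^\star\bW_{ii}$. Together with $\theta_i\le1$, this shows
\begin{equation}\label{eq:box}
\sigma_{\min}^2\le1/\bK_{ii}\le v_i^\star\le\bW_{ii}\le\sigma_{\max}^2 ,
\end{equation}
which gives the first two inequalities of \eqref{eq:theta}. The last is the Kantorovich inequality \cite{HJ}: a positive definite $\bW$ with condition number $\kappa^2$ satisfies $\bW_{ii}(\bW^{-1})_{ii}\le(\kappa+\kappa^{-1})^2/4$.
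\end{proof}

\subsection{Proof of Corollary~\ref{cor:algorithm}}

\begin{proof}
Let $c=(\|\bA\|_*/n)^2$. Then $nc=J(\bv^{(0)})\le\OPT$, and $v_i^\star/c\le\min\{n,\kappa\}^2$ by \eqref{eq:box}. Hence
\[
\cD(\bv^{(0)})\le2\,\OPT\log\min\{n,\kappa\}.
\]
Iterating \eqref{eq:main} gives $\gap(\bv^{(k)})\le2(1-\theta/2)^{k+1}\cD(\bv^{(0)})$. Summing it gives $\sum_{j=0}^k\gap(\bv^{(j)})\le2\cD(\bv^{(0)})$, and these gaps are nonincreasing by Lemma~\ref{lem:ascent}. This proves the first claim.

For the second, use $\OPT\le n\sigma_{\max}^2$ to obtain
\[
\cD(\bv^{(k)})\le\frac{\eps^2}{9n^2\kappa^2}\cdot2n\sigma_{\max}^2\log n\le\frac{\eps^2\sigma_{\min}^2}3 .
\]
By \eqref{eq:box}, each $r=\log(v_i^{(k)}/v_i^\star)$ satisfies $e^r-1-r\le\eps^2/3$. The function $e^r-1-r$ increases strictly as $r$ moves away from $0$, and is at least $\eps^2/3$ at $r=\pm\eps$. So $|r|\le\eps$. Monotonicity and homogeneity of $\cX$ now give
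\[
e^{-\eps/2}\cX(\vopt)\preceq\cX(\bv^{(k)})\preceq e^{\eps/2}\cX(\vopt).
\]
Consequently $\cL(\bB,\bC)=\tr\big(\bW\cX(\bv^{(k)})^{-1}\big)\max_ix_i(\bv^{(k)})\le e^\eps\,\OPT$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
The upper bounds on $N_\eps$ follow from Theorem~\ref{thm:main}. Take $\bV=\diag(\vopt)$ and $\bQ=\bQ(\vopt)$. By \eqref{eq:Q}, the Jacobian of $\phi$ at $\vopt$ is $\bI-\bV\bQ$. It is similar to the symmetric matrix $\bI-\bV^{1/2}\bQ\bV^{1/2}$, so its eigenvalues are real. For later use, the first diagonal entry of that symmetric matrix gives
\begin{equation}\label{eq:rayleigh}
1-\varrho\le v_1^\star\,\bQ(\vopt)_{11}.
\end{equation}
Let $\bw$ be a real eigenvector of the Jacobian with eigenvalue $\pm\varrho$. The function $\cD$ vanishes to second order at $\vopt$, with Hessian $\bV^{-1}\succ0$. Thus, for each $k$,
\[
\lim_{\tau\to0}\frac{\cD(\phi^k(\vopt+\tau\bw))}{\cD(\vopt+\tau\bw)}=\varrho^{2k}.
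\]
With $k=1$ we get $\varrho^2\le1-\theta/2$, so $1-\varrho\ge\theta/4$. With $k=N_\eps$ we get $\varrho^{2N_\eps}\le\eps$. Since $\phi$ is homogeneous of degree $\frac12$, the vector $\vopt$ is an eigenvector with eigenvalue $\frac12$. Hence $\varrho\ge\frac12$ and $\log(1/\varrho)\le2(1-\varrho)$, which proves the lower bound on $N_\eps$.

For the example, first let $n=2$ and
\[
\bA=\frac12\begin{pmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{pmatrix}.
\]
Its singular values are $\kappa$ and $1$, and $\vopt=\frac14(\kappa+1)^2\mathbf 1$. A symmetric $2\times2$ matrix satisfies $(\bT^2)_{11}-(\bT^2)_{22}=(\bT_{11}-\bT_{22})\tr\bT$. Therefore
\[
\phi(\bv)_1-\phi(\bv)_2=\frac{\kappa^2+1}{2\tr\bT}\,(v_1-v_2).
\]
At $\vopt$ we have $2\tr\bT=(\kappa+1)^2$. So $(1,-1)$ is a left eigenvector of the Jacobian, with eigenvalue $1-2\kappa/(\kappa+1)^2$, and $1-\varrho\le2/\kappa$. For larger $n$, take the direct sum with an identity matrix. Finally, a Cholesky factorization gives a lower-triangular matrix with the same $\bW$, and hence the same $\phi$ and $\kappa$.
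\end{proof}

\section{Proofs for Section~\ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Proposition~\ref{prop:schedule}}

\begin{proof}
The entries of column $j$ of $\bM$ lie in $[0,\eta_j/(1-\beta)]$, so $\bW_{jj}^{1/2}\le\sqrt n\,\eta_j/(1-\beta)$. Row $j$ of $\bM^{-1}$ is $\eta_j^{-1}$ times row $j$ of $\bS^{-1}$, minus $\beta\eta_{j-1}^{-1}$ times row $j-1$ of $\bS^{-1}$ if $j>1$. The rows of $\bS^{-1}$ have norm at most $\sqrt2$, so $\bK_{jj}^{1/2}\le\sqrt2(1+\beta)/\eta_j$. Now apply \eqref{eq:theta}.
\end{proof}

\subsection{Green functions of a chain with arbitrary masses}

For $\bpsi\in\R^n$, set $\psi_{n+1}=0$ and $u_j=\psi_j-\psi_{j+1}$ for $1\le j\le n$. Also set $u_0=u_{n+1}=0$. The matrix $\bP=(\bS^*\bS)^{-1}$ satisfies
\[
\bpsi^*\bP\bpsi=\sum_{j=1}^nu_j^2,\qquad(\bP\bpsi)_j=u_j-u_{j-1}.
\]
For masses $\bfm\in\R^n_+$, let $\bGam=\bGam(\bfm)=(\bP+\diag\bfm)^{-1}$.

We first recall the classical continued-fraction description of $\bGam$ (see \cite{KK}). Define the energies to the left and right of site $j$ by
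\[
L_j=\min_{\psi_j=1}\sum_{l<j}(u_l^2+m_l\psi_l^2),\qquad
R_j=\min_{\psi_j=1}\Big(\sum_{l\ge j}u_l^2+\sum_{l>j}m_l\psi_l^2\Big).
\]
Then $L_1=0$ and $R_n=1$. For $1\le j<n$, put $a_j=L_j+m_j$ and $b_j=R_{j+1}+m_{j+1}$. The minimum of $(1-y)^2+ay^2$ is $a/(1+a)$, attained at $y=1/(1+a)$. This fact and \eqref{eq:variational} give
\begin{equation}\label{eq:riccati}
L_{j+1}=\frac{a_j}{1+a_j},\qquad R_j=\frac{b_j}{1+b_j},\qquad \frac1{\bGam_{jj}}=L_j+m_j+R_j .
\end{equation}
They also show that the vector $\bGam\be_i$ is positive and decreases away from site $i$. Summing coordinates in $(\bP+\diag\bfm)\bGam\be_i=\be_i$, we find that for $\bpsi=\bGam\be_i$,
\begin{equation}\label{eq:flux}
\psi_n+\sum_{j=1}^nm_j\psi_j=1,\qquad 0\le u_j\le1\quad(i\le j\le n).
\end{equation}
Minimizing over all coordinates other than $j$ and $j+1$ shows that the block of $\bGam$ on these two sites is
\begin{equation}\label{eq:block}
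\begin{pmatrix}1+a_j&-1\\-1&1+b_j\end{pmatrix}^{-1}
=\frac1{a_j+b_j+a_jb_j}\begin{pmatrix}1+b_j&1\\1&1+a_j\end{pmatrix}.
\end{equation}
Its diagonal entries differ by at most $1$. Hence, for all $i,j$,
\begin{equation}\label{eq:lipschitz}
|\bGam_{ii}-\bGam_{jj}|\le|i-j|.
\end{equation}

The next two lemmas bound local averages of the diagonal of $\bGam$ from below and above. Their leading constants match, and determine the exponent in Theorem~\ref{thm:sgd}.

\begin{lem}\label{lem:lower}
Let $\gamma=\bGam(\bfm)_{ii}$, let $0<\delta\le1$, and suppose $\gamma\ge2/\delta$. There is a probability vector $\bw$, supported on sites $j$ with $|j-i|\le\gamma/\delta$, such that
\[
\sum_jw_j\,\bGam(t^2\bfm)_{jj}\ge\frac{\gamma}{2t(1+11\delta)}\qquad\text{whenever }\ \frac1\delta\le t\le\delta\gamma .
\]
\end{lem}

\begin{proof}
Let $\bpsi=\bGam(\bfm)\be_i/\gamma$, so $\psi_i=1$. Unless indicated otherwise, sums run over $i\le j\le n$. By \eqref{eq:variational} and \eqref{eq:flux},
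\begin{equation}\label{eq:psi}
L_i+\sum(u_j^2+m_j\psi_j^2)=\frac1\gamma,\qquad\sum m_j\psi_j\le\frac1\gamma,\qquad0\le u_j\le\frac1\gamma\quad(j\ge i).
\end{equation}
Define $f_j=(\psi_j-(j-i)\delta/\gamma)_+$ for $i\le j\le n+1$. This sequence decreases from $f_i=1$ to $f_{n+1}=0$. Thus $w_j=f_j^2-f_{j+1}^2$, for $i\le j\le n$, is a probability vector with the required support. With the convention $a_0=0$, put
\[
\Delta_j=f_j-f_{j+1},\qquad E=\sum\Delta_j^2,\qquad F=a_{i-1}+\sum m_jf_j^2 .
\]
We have $0\le\Delta_j\le u_j+\delta/\gamma\le2/\gamma$ and $\sum\Delta_j=\sum u_j=1$. Hence $E\le2/\gamma$, and also
\[
E\le\sum\Delta_ju_j+\frac\delta\gamma\le\sum u_j^2+\frac{2\delta}\gamma .
\]
Since $L_i\le1/\gamma\le\delta/2$, we have $a_{i-1}=L_i/(1-L_i)\le L_i+\delta/\gamma$. So \eqref{eq:psi} gives $E+F\le(1+3\delta)/\gamma$, and
\[
z:=2t\sqrt{EF}\le(1+3\delta)\,t/\gamma .
\]

Use primes for the quantities associated with the masses $t^2\bfm$. If $y=a/(1+a)$ with $a\ge0$, then $y+y^2\le a$. Therefore \eqref{eq:riccati} implies, for $j<n$,
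\begin{equation}\label{eq:ricineq}
L'_{j+1}+(L'_{j+1})^2\le L'_j+t^2m_j,\qquad R'_j+(R'_j)^2\le R'_{j+1}+t^2m_{j+1}.
\end{equation}
We bound the $\bw$-average of each term in $1/\bGam(t^2\bfm)_{jj}=L'_j+R'_j+t^2m_j$.

\emph{Left energies.}
As $t\ge1$, the definition of $L_j$ gives $L'_j\le t^2L_j$. Thus $L'_i+(L'_i)^2\le t^2a_{i-1}$. For $i\le j<n$, \eqref{eq:ricineq} gives
\[
f_{j+1}^2\big(L'_{j+1}+(L'_{j+1})^2\big)\le f_j^2(L'_j+t^2m_j).
\]
Adding these inequalities and cancelling the linear terms yields $\sum f_j^2(L'_j)^2\le t^2F$. Since $w_j\le2\Delta_jf_j$, Cauchy--Schwarz gives $\sum w_jL'_j\le z$.

\emph{Right energies.}
Let $r=\sum w_jR'_j$. Summation by parts gives $r=R'_i+\sum_{j=i}^{n-1}f_{j+1}^2(R'_{j+1}-R'_j)$. By \eqref{eq:ricineq}, it follows that $\sum f_{j+1}^2(R'_j)^2\le r+t^2F$. Now $w_j=\Delta_j^2+2\Delta_jf_{j+1}$ and $R'_j\le1$, so
\[
r\le E+2\sqrt{E(r+t^2F)}=E+\sqrt{4Er+z^2}.
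\]
Either $r\le E$ or $r(r-6E)\le z^2$. In both cases $r\le z+6E\le z+12/\gamma$.

\emph{Masses.}
We have $w_j\le2\Delta_jf_j\le4\psi_j/\gamma$. By \eqref{eq:psi}, $\sum w_jt^2m_j\le4t^2/\gamma^2$.

Adding the three bounds gives
\[
\sum\frac{w_j}{\bGam(t^2\bfm)_{jj}}\le\frac{2t}\gamma\Big(1+3\delta+\frac6t+\frac{2t}\gamma\Big)\le\frac{2t}\gamma(1+11\delta).
\]
Jensen's inequality for the reciprocal completes the proof.
\end{proof}

\begin{lem}\label{lem:upper}
For all $\bfm\in\R^n_+$ and $1\le\ell\le n$,
\[
\sum_{j\le\ell}m_j\,\bGam(\bfm)_{jj}\le\min\Big\{\ell,\ 1+\frac12\Big(\ell\sum_{j\le\ell}m_j\Big)^{1/2}\Big\}.
\]
\end{lem}

\begin{proof}
The first bound holds because $\bGam_{jj}\le1/m_j$. For the second, let $\bGam^\circ$ be the inverse of the $\ell\times\ell$ matrix with quadratic form $\sum_{j<\ell}u_j^2+\sum_{j\le\ell}m_j\psi_j^2$. By \eqref{eq:variational}, $\bGam_{jj}\le\bGam^\circ_{jj}$ for $j\le\ell$. Formulas \eqref{eq:riccati} and \eqref{eq:block} hold for this shorter chain, with the boundary value $R_\ell=0$. For the rest of the proof, $a_j,b_j,L_j,R_j$ refer to the shorter chain.

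The trace of $(\bGam^\circ)^{-1}\bGam^\circ$ is $\ell$. Expanding it with \eqref{eq:block} gives
\[
\sum_{j\le\ell}m_j\bGam^\circ_{jj}=\ell-\sum_{j<\ell}\frac{a_j+b_j}{a_j+b_j+a_jb_j}=1+\sum_{j<\ell}\frac1{1+1/a_j+1/b_j}.
\]
For $a,b>0$, convexity of the reciprocal and the bound $1+a/2\ge\sqrt{1+a}$ imply
\[
\frac1{1+1/a+1/b}\le\frac14\Big(\frac1{1/2+1/a}+\frac1{1/2+1/b}\Big)\le\frac14\Big(\frac a{\sqrt{1+a}}+\frac b{\sqrt{1+b}}\Big).
\]
By \eqref{eq:riccati},
\[
\frac{a_j^2}{1+a_j}=m_j+L_j-L_{j+1},\qquad\frac{b_j^2}{1+b_j}=m_{j+1}+R_{j+1}-R_j .
\]
Since $L_1=R_\ell=0$, each of these sums over $j<\ell$ to at most $\sum_{j\le\ell}m_j$. The lemma follows by Cauchy--Schwarz.
\end{proof}

Momentum changes the diagonal of the Green function only by a bounded amount.

\begin{lem}\label{lem:momentum}
Let $\bA=(1-\beta)\bS\bM^{(\beta)}$ and $c_\beta=4\beta/(1-\beta)^2$. Then $1\le\bK_{ii}\le8/(1-\beta)^2$, and for all $\bfm\in\R^n_+$,
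\[
\bGam(\bfm)_{ii}-c_\beta\le\big((\bK+\diag\bfm)^{-1}\big)_{ii}\le\bGam(\bfm)_{ii}.
\]
\end{lem}

\begin{proof}
The lower-triangular Toeplitz matrices $\bS$ and $\bM^{(\beta)}$ commute. Hence
\begin{align*}
(1-\beta)^2\,\bpsi^*\bK\bpsi&=\sum_{j=1}^n(u_j-\beta u_{j+1})^2\\
&=(1-\beta)^2\sum_{j=1}^nu_j^2+\beta\sum_{j=1}^n(u_j-u_{j+1})^2+\beta(1-\beta)u_1^2 .
\end{align*}
The two lines show that $\bP\preceq\bK\preceq4(1-\beta)^{-2}\bP$. Since $1\le\bP_{ii}\le2$, this gives the bounds on $\bK_{ii}$. It also gives the upper bound on the inverse. The second line further implies
\[
\bpsi^*(\bK-\bP)\bpsi\le\frac\beta{(1-\beta)^2}\sum_{j=1}^{n+1}(u_j-u_{j-1})^2 .
\]
Take $\bpsi=\bGam\be_i$. Then $u_j-u_{j-1}=(\be_i)_j-m_j\psi_j$ for $j\le n$, and $u_{n+1}-u_n=-\psi_n$. By \eqref{eq:flux}, the absolute values of these numbers sum to at most $2$. So $\bpsi^*(\bK-\bP)\bpsi\le c_\beta$, and completing the square gives
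\[
\big((\bK+\diag\bfm)^{-1}\big)_{ii}\ge2\psi_i-\bpsi^*(\bK+\diag\bfm)\bpsi\ge\bGam_{ii}-c_\beta .\qedhere
\]
\end{proof}

\subsection{A differential inequality at the fixed point}

Multiplying $\bA$ by $c>0$ multiplies $\vopt$ by $c^2$ and leaves $\theta$, $\varrho$ and $N_\eps$ unchanged. We may therefore work with $\bA=(1-\beta)\bS\bM^{(\beta)}$. From now on, $C$ denotes a positive constant that depends only on $\beta$ and may change between occurrences. Set
\[
g_j(\omega)=\bG_\omega(\vopt)_{jj},\qquad\gamma_j(\omega)=\bGam(\omega^2\vopt)_{jj},\qquad Z_j(\omega)=\frac2\pi\int_\omega^\infty g_j(\omega')\,d\omega' .
\]
Lemma~\ref{lem:momentum} and the bound $(\bP^{-1})_{jj}\le n$ give
\begin{equation}\label{eq:basic}
\gamma_j-c_\beta\le g_j\le\gamma_j\le\min\Big\{n,\frac1{\omega^2v_j^\star}\Big\},\qquad Z_j(\omega)\le\frac1{\omega v_j^\star}.
\end{equation}
By \eqref{eq:resolvent}, the fixed-point equation says that $Z_j(0)=1$ for every $j$. Thus $Z_j(\omega)=1-\frac2\pi\int_0^\omega g_j$, and \eqref{eq:lipschitz} yields
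\begin{equation}\label{eq:Zlip}
|Z_i(\omega)-Z_j(\omega)|\le\omega\,(|i-j|+c_\beta).
\end{equation}

Fix a site $i$, and define the following functions of $\omega>0$:
\[
\zeta=\frac{Z_i(\omega)}\omega,\qquad s=\log\zeta,\qquad h=-\frac{d\log Z_i}{d\log\omega}=\frac{2g_i(\omega)}{\pi\zeta}>0 .
\]

\begin{lem}\label{lem:ode}
There is $s_0\ge1$, depending only on $\beta$, with the following properties.
\begin{enumerate}
\item[(a)] For every site $i$, if $s\ge s_0$, then $h\le2/s+Cs^{-3/2}\le1/4$.
\item[(b)] For $i=1$, if $s_0\le s\le\log n$, then $h\ge2/s-Cs^{-3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Throughout, $s$ is large in terms of $\beta$. We use the identity
\begin{equation}\label{eq:rescale}
\frac{Z_j(\omega)}\omega=\frac2\pi\int_1^\infty g_j(t\omega)\,dt .
\end{equation}

(a) Let $\gamma=\gamma_i(\omega)$. If $\gamma\le\zeta/s$, then $h\le2/(\pi s)$ and we are done. Otherwise $\log\gamma\ge s-\log s$. Take $\delta=(\log\gamma)^{-1/2}$. For large $s$, we have $\delta\le1$ and $\gamma\ge2/\delta^2$. Let $\bw$ be given by Lemma~\ref{lem:lower} for the masses $\omega^2\vopt$. Average \eqref{eq:rescale} with the weights $w_j$, and keep only the range $1/\delta\le t\le\delta\gamma$. By \eqref{eq:Zlip} and \eqref{eq:basic},
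\[
\zeta+\frac\gamma\delta+c_\beta\ \ge\ \sum_jw_j\frac{Z_j(\omega)}\omega\ \ge\ \frac{\gamma\log(\delta^2\gamma)}{\pi(1+11\delta)}-c_\beta\delta\gamma .
\]
With our choice of $\delta$, this gives
\[
\frac{\pi\zeta}\gamma\ge\log\gamma-C\sqrt{\log\gamma}\ge s-C\sqrt s .
\]
Since $h\le2\gamma/(\pi\zeta)$, part (a) follows.

(b) We first bound the mass near the free end. Put
\[
\ell_0=\lfloor\zeta/\sqrt s\rfloor,\qquad\zeta'=\zeta\Big(1-\frac2{\sqrt s}\Big),\qquad\xi_0=\frac{s+2}{\pi\zeta'} .
\]
Then $1\le\ell_0\le n$ and $\xi_0\ge1/\zeta$. We claim that
\begin{equation}\label{eq:mass}
\omega^2\sum_{j\le\ell}v_j^\star\le\ell\xi_0^2+\frac4{\pi\zeta'}\qquad(1\le\ell\le\ell_0).
\end{equation}
Write the left side as $\ell\xi^2$ with $\xi>0$. We may assume $\xi>\xi_0$. By \eqref{eq:Zlip}, $Z_j(\omega)/\omega\ge\zeta'$ for $j\le\ell_0$. Multiply \eqref{eq:rescale} by $\omega^2v_j^\star$, sum over $j\le\ell$, and apply Lemma~\ref{lem:upper} to the masses $t^2\omega^2\vopt$. Since $g_j\le\gamma_j$, we obtain
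\[
\ell\xi^2\zeta'\le\frac2\pi\int_1^\infty\Big(1+\ell\min\Big\{1,\frac{t\xi}2\Big\}\Big)\frac{dt}{t^2}
\le\frac2\pi+\frac{\ell\xi}\pi\Big(1+\Big(\log\frac2\xi\Big)_+\Big)
\le\frac2\pi+\frac{\ell\xi(s+2)}\pi .
\]
Thus $\ell\xi^2\le2/(\pi\zeta')+\ell\xi\xi_0$. Using $\xi\xi_0\le(\xi^2+\xi_0^2)/2$ proves \eqref{eq:mass}.

We now insert a test vector in \eqref{eq:variational}. Let $\tau=e^{-\xi_0\ell_0}$, which is at most $e^{-\sqrt s/4}$ for large $s$, and set
\[
\psi_j=\frac{(e^{-\xi_0(j-1)}-\tau)_+}{1-\tau}.
\]
This sequence is nonincreasing, has $\psi_1=1$, vanishes for $j>\ell_0$, and satisfies $\psi_j\le e^{-\xi_0(j-1)}$. Summing geometric series gives
\[
\bpsi^*\bP\bpsi\le\frac{\tanh(\xi_0/2)}{(1-\tau)^2}\le\frac{\xi_0}{2(1-\tau)^2},\qquad\sum_j\psi_j^2\le1+\frac1{2\xi_0}.
\]
Multiply \eqref{eq:mass} by $\psi_\ell^2-\psi_{\ell+1}^2\ge0$ and sum over $\ell\le\ell_0$. This gives $\omega^2\sum_jv_j^\star\psi_j^2\le\xi_0^2\sum_j\psi_j^2+4/(\pi\zeta')$. Therefore
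\[
\frac1{\gamma_1(\omega)}\le\frac{\xi_0}{2(1-\tau)^2}+\frac{\xi_0}2+\xi_0^2+\frac{4\xi_0}{s+2}\le\frac s{\pi\zeta}\Big(1+\frac C{\sqrt s}\Big).
\]
Since $h\ge2(\gamma_1(\omega)-c_\beta)/(\pi\zeta)$ and $\zeta=e^s$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
For each site $i$, the map $\omega\mapsto s$ is a decreasing bijection from $(0,\infty)$ to $\R$, with $ds/d\log\omega=-(1+h)$. Let $\omega_i$ be the frequency at which $s=s_0$, and put $z_i=Z_i(\omega_i)=e^{s_0}\omega_i$. As $s\to\infty$, we have $\omega\to0$ and $Z_i\to1$. Hence
\begin{equation}\label{eq:integrated}
\log\frac1{z_i}=\int_{s_0}^\infty\frac h{1+h}\,ds .
\end{equation}

\emph{Lower bound on $\theta$.}
By \eqref{eq:basic}, $h\le ne^{-s}$. Combining this with Lemma~\ref{lem:ode}(a) gives
\[
\log\frac1{z_i}\le\int_{s_0}^{s_0+\log n}\Big(\frac2s+Cs^{-3/2}\Big)ds+\int_{s_0+\log n}^\infty ne^{-s}\,ds\le2\log\log n+C .
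\]
By \eqref{eq:basic} again,
\[
v_i^\star\le\frac1{\omega_iz_i}=\frac{e^{s_0}}{z_i^2}\le C\log^4n .
\]
Since $\bK_{ii}\le C$, we conclude that $\theta\ge1/(C\log^2n)$.

\emph{Upper bound on $1-\varrho$.}
Take $i=1$. For $s_0\le s\le\log n$, the two parts of Lemma~\ref{lem:ode} give
\[
\frac h{1+h}\ge h-h^2\ge\frac2s-Cs^{-3/2}.
\]
So \eqref{eq:integrated} implies $z_1\le C/\log^2n$. If $\log n<s_0$, the same bound holds because $z_1\le1$. By \eqref{eq:rayleigh} and \eqref{eq:Q},
\[
1-\varrho\le\frac2\pi\int_0^\infty v_1^\star\,\omega^2g_1(\omega)^2\,d\omega .
\]
Since $v_1^\star\omega^2g_1\le1$, the range $\omega\ge\omega_1$ contributes at most $z_1$. On the range $\omega\le\omega_1$, we have $h\le1/4$, and so
\[
\omega g_1(\omega)=\frac\pi2\,h\,Z_1(\omega)\le Z_1(\omega)\le z_1\Big(\frac{\omega_1}\omega\Big)^{1/4}.
\]
This range contributes at most $2v_1^\star\omega_1z_1^2$, which is at most $2z_1$ by \eqref{eq:basic}. Thus $1-\varrho\le3z_1\le C/\log^2n$.

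Proposition~\ref{prop:sharp} gives $\theta/4\le1-\varrho$, so both $\theta$ and $1-\varrho$ are of order $1/\log^2n$. The same proposition then gives the order of $N_\eps$. Finally, $1\le\bK_{ii}\le C$ implies $\max_iv_i^\star\asymp\theta^{-2}\asymp\log^4n$.
\end{proof}

\end{document}
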